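\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sop}{\mathcal{S}}
\newcommand{\eps}{\epsilon}
\newcommand{\ord}{\operatorname{ord}}
\title{Generic Identifiability of Frailty Models for Bivariate Current Status Data with Competing Risks and an Informative Monitoring Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} Frailty models for bivariate current status data with competing risks are usually fitted assuming that the monitoring time is independent of the failures. We give conditions under which this assumption can be dropped, with no covariates and a single monitoring time per pair. Our models have arbitrary continuous cumulative baseline hazards and dependent cause-specific frailties of unspecified law. The Laplace transform of the frailties given the quantile of the monitoring time must be analytic. This holds when the monitoring time has its own multiplicative frailty and all frailties have an exponential moment. The true hazards and monitoring density are assumed to have power type expansions at zero, with shape parameters outside countably many hyperplanes. When the true hazards are Weibull, Gamma, Log-logistic or Weibull-Gompertz, with at least two causes per individual, the results are sharp. For exchangeable pairs sharing non-degenerate frailties, the hazards and the joint law of the frailties and the monitoring time are identifiable up to scale if and only if the hazards are not all Weibull. For pairs with separate frailty vectors satisfying a completeness condition, the joint law of the monitoring time and all latent failure times is identifiable if and only if each individual has a Gamma or Weibull-Gompertz hazard. We also obtain consistency of maximum likelihood over compact non-parametric classes.

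\section{Introduction}

In bivariate current status data with competing risks, each member of a pair is examined once. One records whether it has failed and, if so, from which cause. Ghosh, Dewanji and Das (2024a) introduced frailty models for such data, building on Gorfine and Hsu (2011). For parametric hazards and four Gamma frailty structures, they showed that the joint sub-distribution functions $F_{j_1j_2}(t_1,t_2)$ determine the parameters. They asked for an investigation of other hazards and frailty laws.

Their application shows that more is needed. The data concern hearing loss in two ears, which are examined at the same time, so only the diagonal $t_1=t_2$ is seen. Moreover, the monitoring time is the age at which the patient came for diagnosis. It is assumed independent of the failures, although frailer patients may well come earlier. This raises the question of whether one common examination, at a time that depends on the frailties, can determine the model when neither the hazards nor the frailty law are parametric.

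There are three known obstacles. First, without structural assumptions, a common monitoring time reveals only the margins and the diagonal of a bivariate distribution (Jewell et al., 2005; see Hens et al., 2009, for Gamma frailty models in this design). Second, dependence between competing risks is not identifiable from one individual (Tsiatis, 1975). The usual remedies use covariates or repeated, exactly observed spells (Heckman and Honor\'e, 1989; Abbring and van den Berg, 2003). Recent work uses Archimedean dependence and an excluded covariate (Akhmedov, 2026; Tedesco, 2026). Third, an informative monitoring time confounds ageing with selection. Methods for this problem take the copula as known (Wang et al., 2012; Ma et al., 2015) or concentrate on regression coefficients (Zhang et al., 2005). In addition, Ghosh et al. (2024b) showed that non-parametric hazards and a non-parametric frailty law are in general not jointly identifiable, even from exact failure times. Their positive results therefore retain Gamma frailty.

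We show that, in this design, the three obstacles can generically be overcome together. The reason is that the recorded cause tells which latent failure came first. Its probability depends on the whole path of the hazards before the examination, whereas selection depends only on the time of the examination. The second member of the pair allows the two effects to be separated. The argument fails when the path is self-similar, as it is for Weibull hazards, and it fails when there is only one cause. We are not aware of an earlier identifiability result for informative current status data without covariates in which both the hazards and the dependence are non-parametric.

All models considered satisfy an analyticity condition, stated in Section 2. The true model must also have expansions at zero, rationally independent shape parameters, and non-degenerate or complete frailties. These further conditions are not imposed on the models with which it is compared. Identification from behaviour near zero goes back to Heckman and Singer (1984), and our use of completeness is borrowed from the instrumental variable literature (Newey and Powell, 2003).

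Section 2 describes the models, proves the two identifiability theorems and treats the non-identifiable cases. Section 3 deals with maximum likelihood estimation. Section 4 contains concluding remarks.

\section{The Models and Identifiability}

Label the causes of individual $k=1,2$ by a set $I_k$ of size $L_k$, with $I_1$ and $I_2$ disjoint. Put $I=I_1\cup I_2$ and $d=|I|$. Cause $a$ has a frailty $\eps_a>0$ and a cumulative baseline hazard $H_a$, which is continuous and non-decreasing on $[0,\infty)$ with $H_a(0)=0$. A superscript $(k)$ denotes the subvector indexed by $I_k$. Given $\eps=(\eps_a)$ and the monitoring time $X$, the latent failure times $T_a$ are independent, with
\begin{equation}\label{model}
P[T_a>t\mid \eps,X]=\exp\{-\eps_aH_a(t)\}.
\end{equation}
This is the general multiplicative model of Ghosh et al. (2024a). Individual $k$ fails at time $\min_{a\in I_k}T_a$. We observe $(X,J_1,J_2)$, where $J_k$ is the cause of failure if it has occurred by time $X$, and $J_k=0$ otherwise.

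The distribution function $w$ of $X$ is continuous and strictly increasing on $[0,\infty)$, with $w(0)=0$. For $0\le\omega<1$, let $G_\omega$ be the law of $\eps$ on $(0,\infty)^d$ given $w(X)=\omega$. Throughout, a \emph{model} is required to be such that
$$M(z,\omega)=\int e^{-z\cdot\eps}\,dG_\omega(\eps)$$
is real analytic on a neighbourhood of $[0,\infty)^d\times[0,1)$.

The main example is a monitoring time with its own frailty $\eps_0>0$ and its own unknown baseline hazard:
\begin{equation}\label{monitor}
P[X>t\mid\eps_0,\eps]=\exp\{-\eps_0H_0(t)\}.
\end{equation}
Here $(\eps_0,\eps)$ may have any joint law whose moment generating function is finite near the origin. If $\mathcal L$ is its Laplace transform, then $M(z,\omega)=\partial_0\mathcal L(z_0,z)/\partial_0\mathcal L(z_0,0)$ with $\mathcal L(z_0,0)=1-\omega$, which is analytic. Independent monitoring is the case $\eps_0=1$.

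Write $p_{j_1j_2}(t)=P[J_1=j_1,J_2=j_2\mid X=t]$. For $a\in I_1$ and $c\in I_2$,
\begin{equation}\label{cells}
\begin{aligned}
p_{00}(t)&=M(H(t),w(t)),\\
p_{a0}(t)&=-\int_0^t\partial_aM\big(H^{(1)}(s),H^{(2)}(t),w(t)\big)\,dH_a(s),\\
p_{ac}(t)&=\int_0^t\!\!\int_0^t\partial_a\partial_cM\big(H^{(1)}(s),H^{(2)}(s'),w(t)\big)\,dH_a(s)\,dH_c(s'),
\end{aligned}
\end{equation}
and $p_{0c}$ is analogous to $p_{a0}$.

\begin{definition}
Two models are equivalent if they give the same law of $(X,J_1,J_2)$. The latent law is the joint law of $X$ and $(T_a)_{a\in I}$. It is identifiable if every model equivalent to the true one has the same latent law.
\end{definition}

By continuity, equivalent models have the same $w(t)$ and $p_{j_1j_2}(t)$ for all $t$. The latent law determines $F_{j_1j_2}(t_1,t_2)$ on the whole quadrant, and hence the cross-ratio functions. It also determines the net survival function of each cause and whether monitoring is informative. A tilde will always mark a model equivalent to the true one.

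We impose two conditions on the true model only.
\begin{enumerate}
\item[(A1)] For small $t>0$, $H_a'(t)=t^{\gamma_a-1}B_a(t,t^{\gamma_a})$ for $a\in I$, and $w'(t)=t^{\gamma_0-1}B_0(t,t^{\gamma_0})$. All the $\gamma$'s are positive, and all the $B$'s are positive and infinitely differentiable near $(0,0)$.
\item[(A2)] No non-trivial integer combination of the $\gamma_a$, $a\in I$, belongs to $\mathbb Z+\mathbb Z\gamma_0$.
\end{enumerate}
Condition (A2) excludes countably many hyperplanes. It allows $\gamma_0=1$.

\medskip
\noindent{\bf Expansions at zero.} Let $\A$ be the ring of real formal series in the powers $t^{i+j\gamma_0}$, $i,j=0,1,\dots$, and put $x_a=t^{\gamma_a}$. By (A2), the formal series in $t$ with exponents generated by $1$, $\gamma_0$ and the $\gamma_a$ form the power series ring $\A[[x]]$ in \emph{independent} variables $x_a$. This is an integral domain, and its units are the series with non-zero constant term. We write $D=t\,d/dt$, and $\ord$ for the least exponent of $t$ in a series, with $\ord 0=\infty$.

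A function has the expansion $\sum c_\beta t^\beta$ if, for every $N$, it differs from $\sum_{\beta\le N}c_\beta t^\beta$ by $o(t^N)$ as $t\to0+$. Expansions are unique. By Taylor's theorem, they respect sums, products, substitution into smooth functions and integrals such as those in (\ref{cells}). The integrals are computed termwise by
\begin{equation}\label{int}
\int_0^t s^\beta t^{\beta'}\,\frac{ds}{s}=\frac{t^{\beta+\beta'}}{\beta},\qquad \beta>0.
\end{equation}
We use the same symbol for a function and its expansion.

By (A1), $w\in\A$, and $H_a$ is $x_a$ times a unit of $\A[[x_a]]$. Let $R_a$ be the part of $H_a$ of degree one in $x$, so that $R_a$ is the expansion of $\int_0^ts^{\gamma_a-1}B_a(s,0)\,ds$. Put
$$r_a=\frac{DR_a}{\gamma_aR_a},$$
an ordinary power series in $t$ with constant term $1$.

The four families with a shape parameter listed by Ghosh et al. (2024a) satisfy (A1). With scale $\alpha$ and shape $\gamma$, they are as follows, $B$ being given up to a constant factor.
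\begin{enumerate}
\item \emph{Weibull:} $B=1$ and $r=1$.
\item \emph{Log-logistic:} $B(t,x)=1/(1+\alpha^\gamma x)$ and $r=1$.
\item \emph{Weibull-Gompertz:} $B(t,x)=e^{\alpha t}$. Then $R$ is proportional to $t^\gamma\,\E e^{\alpha tV}$ with $V\sim\text{Beta}(\gamma,1)$, and the first two cumulants of $V$ give
\begin{equation}\label{r}
r=1+\theta t+\frac{\theta^2}{\gamma+2}\,t^2+\cdots,\qquad \theta=\frac{\alpha}{\gamma+1}.
\end{equation}
\item \emph{Gamma:} $B(t,x)=e^{-\alpha t}/\{\Gamma(\gamma)-\alpha^\gamma x\int_0^1v^{\gamma-1}e^{-\alpha tv}dv\}$. Here (\ref{r}) holds with $\theta=-\alpha/(\gamma+1)$.
\end{enumerate}

The following lemma transfers the expansions to any equivalent model, and lets us pass from $t=0$ to all $t$.

\begin{lemma}\label{basic}
Let $(\tilde M,\tilde H)$ be equivalent to $(M,H)$.
\begin{enumerate}
\item[(i)] Suppose that (A1) holds and that the $\gamma_a$, $a\in I_k$, satisfy (A2). Then each $\tilde H_a$, $a\in I_k$, has an expansion equal to $x_a$ times a unit of $\A[[x^{(k)}]]$. The expansion of $D\tilde H_a$ is obtained termwise.
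\item[(ii)] Suppose that $\tilde M\big((f_a(z_a))_{a\in I},\omega\big)=M(z,\omega)$, where the $f_a$ are increasing analytic diffeomorphisms of $[0,\infty)$. Then $\tilde H_a=f_a\circ H_a$ for all $a$, and the two latent laws coincide.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $k=1$ and drop the superscript. Put $g_a(\xi,\omega)=-\partial_aM(\xi,0,\omega)>0$. The observed function $F_a(t)=P[J_1=a\mid X=t]$ equals $\int_0^tg_a(H(s),w(t))\,dH_a(s)$. Fubini's theorem gives
\begin{equation}\label{volterra}
dF_a(t)=g_a(H(t),w(t))\,dH_a(t)+\Big[\int_0^t\partial_\omega g_a(H(s),w(t))\,dH_a(s)\Big]dw(t).
\end{equation}
The same equation holds for $(\tilde g,\tilde H)$.

(i) Equation (\ref{volterra}) for the true model shows that $DF_a$ is $x_a$ times a unit. For the other model, it then shows that $\tilde H_a$ is continuously differentiable for small $t>0$. Also, $e=D\tilde H$ solves $e=\mathcal Te$, where
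$$(\mathcal Te)_a(t)=\frac{DF_a(t)-Dw(t)\int_0^t\partial_\omega\tilde g_a(\bar e(s),w(t))\,e_a(s)\,ds/s}{\tilde g_a(\bar e(t),w(t))},\qquad \bar e(t)=\int_0^te(s)\,\frac{ds}{s}.$$
Since $\tilde H_a=O(F_a)$, we have $e_a\sim DF_a/\tilde g_a(0,0)$. Let $\gamma_*$ be the least of $\gamma_0$ and the $\gamma_a$. If two arguments of $\mathcal T$ are $O(t^{\gamma_*})$ and differ by $O(t^\beta)$, their images are $O(t^{\gamma_*})$ and differ by $O(t^{\beta+\gamma_*})$. Hence $e-\mathcal T^n0=O(t^{(n+1)\gamma_*})$. The $a$th component of each iterate has an expansion in $x_a\A[[x^{(1)}]]$. The same is therefore true of $e_a$, and its leading term is a positive multiple of $x_a$. Integration proves (i).

(ii) By the chain rule, $H_a^*=f_a^{-1}\circ\tilde H_a$ solves (\ref{volterra}) with the same $g$ as $H$. Let $V(t)$ be the sum over $a\in I_1$ of the total variations of $H_a^*-H_a$ on $[0,t]$. On compact sets $g_a$ is bounded away from zero, and $g_a$ and $\partial_\omega g_a$ are Lipschitz. Subtracting the two equations gives, on each bounded interval and for some constant $K$,
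$$V(t)\le K\int_0^tV(s)\,d\Big(w+\sum_{a\in I_1}H_a\Big)(s).$$
Gronwall's inequality gives $V=0$, and individual 2 is treated in the same way. Finally, the conditional survival function of $(T_a)$ given $X=t$ is $M((H_a(t_a))_a,w(t))$, which is now the same in both models.
\end{proof}

\subsection{Shared cause-specific frailty model}

We call a model \emph{exchangeable} if both individuals have the same $L$ causes, with $\eps^{(1)}=\eps^{(2)}$ and $H^{(1)}=H^{(2)}$. This is natural for two ears or for identical twins. The frailties of different causes may be dependent. In this sub-section we identify $I_1$ and $I_2$ with $\{1,\dots,L\}$, and (A2) refers to $\gamma_1,\dots,\gamma_L$.

\begin{definition}
An exchangeable model is identifiable up to scale if, for every equivalent exchangeable model, there are constants $C_a>0$ such that $\tilde H_a=C_aH_a$ and $\big(X,(C_a\tilde\eps_a)_a\big)$ has the law of $(X,\eps)$.
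\end{definition}

For an ordered pair $(a,c)$ of distinct causes, put $m_{ij}=\int\eps_a^i\eps_c^j\,dG_0$ and $\nu_n=\gamma_c/(n\gamma_a+\gamma_c)$, and let
$$\lambda_1=\frac{1+2\nu_1}{3},\qquad\lambda_2=\frac{1+3\nu_1+3\nu_2}{7},\qquad
\tau_n=(1-\lambda_n)\frac{m_{11}}{m_{01}}+\lambda_n\frac{m_{20}}{m_{10}}.$$
We call $(a,c)$ \emph{regular} if
\begin{equation}\label{regular}
m_{21}\ne\tau_1m_{11},\qquad m_{21}\ne\tau_2m_{11},\qquad m_{31}\ne\tau_2m_{21}.
\end{equation}
This is a mild requirement. If $\eps_a$ is non-degenerate under $G_0$, the Cauchy--Schwarz inequality gives $m_{11}/m_{01}<m_{21}/m_{11}<m_{31}/m_{21}$. Each $\lambda_n$ lies in $(0,1)$ and is strictly monotone in $\gamma_a/\gamma_c$. So (\ref{regular}) excludes at most three values of $\gamma_a/\gamma_c$. It excludes none if, in addition, $m_{20}/m_{10}\le m_{21}/m_{11}$, as happens when $\eps_a$ and $\eps_c$ are independent or equal under $G_0$.

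\begin{theorem}\label{shared}
Let the true model be exchangeable, with $L\ge2$, and satisfy (A1) and (A2). Let $a$ be a cause such that $(a,c)$ is regular for all $c\ne a$. If
\begin{equation}\label{order}
\ord\partial_2B_a(t,0)\ne\ord(r_a-r_c)\quad\text{for some }c\ne a,
\end{equation}
then the model is identifiable up to scale. Without (\ref{order}), the conclusion holds for an equivalent exchangeable model provided that $\E[\eps_a\mid X]$ is constant in both models.
\end{theorem}

Here $\partial_2$ is the derivative in the second argument. Since $r_a-r_c$ has no constant term, (\ref{order}) holds whenever $\partial_2B_a(0,0)\ne0$.

\begin{proof}
Write $\E$ for expectation given $X=t$. By analyticity, every moment of $\eps$ has an expansion in $\A$. Put $S=e^{-\eps\cdot H}$ and $P_j=\int_0^t\eps_jS\,dH_j$. By (\ref{cells}), the series
\begin{equation}\label{observed}
\E(1-S),\qquad \E(1-S)^2,\qquad \E P_j,\qquad \E(1-S)P_j
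\end{equation}
are the same in both models. Let $\tilde R_j$ be the part of degree one of $\tilde H_j$, which exists by Lemma \ref{basic}(i). Note that integration preserves degrees in $x$.

\smallskip
\emph{Step 1. It suffices to show that every $\tilde R_j/R_j$ is constant.} In that case, rescale the second model so that $\tilde R=R$. The part of degree one of $\E P_j$ shows that the first moments agree. Let $n\ge2$, and suppose that the moments of order less than $n$, and the parts of $H$ of degree less than $n$, agree. The part of degree $n$ of $\E(1-S)^2$ is
$$\frac{(-1)^n(2^n-2)}{n!}\,\E(\eps\cdot R)^n$$
plus terms that agree. Since the $x_j$ are independent variables, all moments of order $n$ agree. The part of degree $n$ of $\E P_j$ then shows that the parts of degree $n$ of $H_j$ agree.

Substitution of the non-zero series $w$ for $\omega$ is injective on power series. Hence $M$ and $\tilde M$ have the same Taylor series at the origin, and so they are equal. Lemma \ref{basic}(ii) gives $\tilde H=H$.

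\smallskip
\emph{Step 2. Reduction to two causes.} Fix $c\ne a$, rename $(a,c)$ as $(1,2)$, and set the other variables $x_j$ to zero. Put $U_j=\eps_jR_j(t)$ and $\mu_{ij}=\E U_1^iU_2^j$, and define $\tilde\mu_{ij}$ in the same way from $\tilde\eps$ and $\tilde R$.

First set $x_2=0$ and write $H_1=R_1(1+\chi)$, where $\chi=\chi_1+\chi_2+\cdots$ and $\chi_n$ has degree $n$ in $x_1$. The induction of Step 1 applies to $S=e^{-U_1(1+\chi)}$. Degree one of $\E(1-S)$ determines $\mu_{10}$. For $n\ge2$, degree $n$ of $\E(1-S)^2$ determines $\mu_{n0}$, and degree $n$ of $\E(1-S)$ then determines $\chi_{n-1}$. So $\chi$ and all the $\mu_{n0}$ are common to the two models.

Now work modulo $x_2^2$. We may write
$$\tilde H_1=\tilde R_1(1+\chi)(1+e),\qquad \tilde H_2=\tilde R_2(1+f),$$
with $e=e_0+e_1+\cdots\in x_2\A[[x_1]]$ and $f=f_1+f_2+\cdots\in x_1\A[[x_1]]$. Subscripts again denote degrees in $x_1$. The true model has the same form with $e=f=0$.

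Put $Z=U_1(1+\chi)$ and $\Omega=Ze+U_2(1+f)$. Then $S=e^{-Z}(1-\Omega)$ and $P_2=U_2N$, where
$$N=1+f-\frac1{R_2}\int_0^t\big(1-e^{-\eps_1R_1(1+\chi)}\big)\,d\{R_2(1+f)\}.$$
Taking the parts of (\ref{observed}) that are linear in $x_2$, we see that the following are common to the two models:
\begin{equation}\label{four}
\E[e^{-Z}\Omega],\qquad \E[U_2N],\qquad \E[(e^{-Z}-e^{-2Z})\Omega],\qquad \E[(1-e^{-Z})U_2N].
\end{equation}
The lowest terms of the first and third give $\tilde\mu_{01}=\mu_{01}$ and $\tilde\mu_{11}=\mu_{11}$.

\smallskip
\emph{Step 3. Two constraints on the path.} Define
$$q_n=\frac{\int_0^tR_1^n\,dR_2}{R_1^nR_2}\in\A,\qquad b=\frac{\int_0^tR_1\chi_1\,dR_2}{R_1R_2}\in x_1\A,$$
and define $\tilde q_n$ and $\tilde b$ likewise. Both $q_n$ and $\tilde q_n$ have constant term $\nu_n$. Write $\Delta q_n=\tilde q_n-q_n$ and $\Delta b=\tilde b-b$. The part of $N$ of degree one is $f_1-q_1U_1$. If $f_1=0$, the part of degree two is $f_2-bU_1+q_2U_1^2/2$. Accordingly, put
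$$\Pi_1=-\Delta q_1\,U_1,\qquad \Pi_2=-\Delta b\,U_1+\tfrac12\Delta q_2\,U_1^2.$$

Let $n=1$, or let $n=2$ and assume that $e_0=f_1=\Delta q_1=0$ and $\tilde\mu_{21}=\mu_{21}$. Put $\delta_n=\tilde\mu_{n+1,1}-\mu_{n+1,1}$. Compare the first two series in (\ref{four}) in degree $n$ in $x_1$, and the last two in degree $n+1$. With expectations taken in the true model, this gives
\begin{equation}\label{system}
\begin{aligned}
\mu_{10}e_{n-1}+\mu_{01}f_n&=0, &\qquad \mu_{01}f_n+\E[U_2\Pi_n]&=0,\\
\mu_{20}e_{n-1}+\mu_{11}f_n+c_n\delta_n&=0, & \mu_{11}f_n+\E[U_1U_2\Pi_n]+d_n\delta_n&=0.
\end{aligned}
\end{equation}
Here $c_n$ and $d_n$ are the coefficients of $u^{n+1}$ in $e^{-u}-e^{-2u}$ and in $(1-e^{-u})(1-\tilde q_1u+\tilde q_2u^2/2)$. Thus
$$c_1=-\tfrac32,\qquad c_2=\tfrac76,\qquad d_1=-\tfrac12(1+2\tilde q_1),\qquad d_2=\tfrac16(1+3\tilde q_1+3\tilde q_2),$$
and $d_n/c_n$ has constant term $\lambda_n$. Eliminating $e_{n-1}$, $f_n$ and $\delta_n$ from (\ref{system}), we obtain
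\begin{equation}\label{key}
\E\big[U_2\Pi_n\,(U_1-\tau_n^*)\big]=0,\qquad
\tau_n^*=\Big(1-\frac{d_n}{c_n}\Big)\frac{\mu_{11}}{\mu_{01}}+\frac{d_n}{c_n}\,\frac{\mu_{20}}{\mu_{10}}.
\end{equation}

By (\ref{regular}), $\mu_{21}-\tau_n^*\mu_{11}$ is $x_1^2x_2$ times a unit for $n=1,2$, and $\mu_{31}-\tau_2^*\mu_{21}$ is $x_1^3x_2$ times a unit. For $n=1$, (\ref{key}) therefore gives $\Delta q_1=0$. Then (\ref{system}) gives $f_1=e_0=\delta_1=0$, so the case $n=2$ applies as well. We conclude that
\begin{equation}\label{two}
\Delta q_1=0,\qquad \ord(\Delta b/x_1)=\ord\Delta q_2.
\end{equation}

\smallskip
\emph{Step 4. The constraints determine the path.} Put $\ell_j=DR_j/R_j=\gamma_jr_j$, $\eta_j=\tilde\ell_j-\ell_j$ and $\eta=\eta_1+\eta_2$. Then $\tilde R_j/R_j$ is constant if and only if $\eta_j=0$. Differentiating the definitions of $q_n$ and $b$ gives, in either model,
\begin{equation}\label{ode}
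Dq_n+(n\ell_1+\ell_2)q_n=\ell_2,\qquad Db+(\ell_1+\ell_2)b=\chi_1\ell_2.
\end{equation}
Since $\Delta q_1=0$, we get $\eta_2=q_1\eta$ and $\eta_1=(1-q_1)\eta$. Both $q_1$ and $1-q_1$ are units, so $\eta_1$, $\eta_2$ and $\eta$ vanish together. As $c$ was arbitrary, it remains only to show that $\tilde R_a/R_a$ is constant. If $\E[\eps_a\mid X]$ is constant in both models, this follows from $\tilde\mu_{10}=\mu_{10}$.

Otherwise, take $c$ as in (\ref{order}) and suppose that $\eta\ne0$. Subtracting the equations (\ref{ode}) for the two models gives
$$(D+2\tilde\ell_1+\tilde\ell_2)\Delta q_2=\eta\,\{q_1-(2-q_1)q_2\},\qquad
(D+\tilde\ell_1+\tilde\ell_2)\Delta b=\eta\,(q_1\chi_1-b).$$
The operators on the left preserve $\ord$. So (\ref{two}) implies
\begin{equation}\label{last}
\ord\{(q_1\chi_1-b)/x_1\}=\ord\{q_1-(2-q_1)q_2\}.
\end{equation}

We compute both sides. If $\chi_1$ has leading term $Ct^\beta x_1$, then $q_1\chi_1-b$ has the non-zero leading term
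$$Ct^\beta x_1\Big(\frac{\gamma_2}{\gamma_1+\gamma_2}-\frac{\gamma_2}{2\gamma_1+\gamma_2+\beta}\Big).$$
If $\chi_1=0$, then $b=0$. Since $R_1\chi_1=\int_0^ts^{2\gamma_1-1}\partial_2B_1(s,0)\,ds$, the left side of (\ref{last}) is $\ord\partial_2B_1(t,0)$ in both cases.

For the right side, put $\rho=\gamma_1/\gamma_2$ and $y_n=(1/q_n-1)/n$. Then $q_1-(2-q_1)q_2=2q_1q_2(y_2-y_1)$. If $r_1=r_2$, then (\ref{ode}) gives $y_1=y_2=\rho$. Otherwise $\ell_1/\ell_2=\rho+Ct^\beta+\cdots$, with $C\ne0$ and $\beta=\ord(r_1-r_2)>0$, and (\ref{ode}) gives
$$y_n=\rho+C\,\frac{n\rho+1}{n\rho+1+\beta/\gamma_2}\,t^\beta+\cdots.$$
The fractions for $n=1$ and $n=2$ differ. So the right side of (\ref{last}) is $\ord(r_1-r_2)$ in both cases. This contradicts (\ref{order}).
\end{proof}

\subsection{Correlated cause-specific frailty model}

We return to the general model, in which each individual has its own causes, hazards and frailty vector. Here the hazards cannot be identifiable up to scale, even from the latent law. Indeed, replace $\eps_a$ by a variable that is conditionally Gamma with shape $\eps_a$ and rate $1$, and replace $H_a$ by $e^{H_a}-1$. The latent law is unchanged, because
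\begin{equation}\label{subord}
\E[e^{-z\tilde\eps_a}\mid\eps,X]=\exp\{-\eps_a\log(1+z)\}.
\end{equation}
The appropriate target is therefore the latent law itself.

\begin{definition}
The law $G_0$ is complete if, for $k=1,2$, the only polynomial $P$ with $\E_{G_0}[P(\eps^{(k)})\mid\eps^{(3-k)}]=0$ almost surely is $P=0$.
\end{definition}

Completeness holds if $\eps^{(1)}=\eps^{(2)}$ has a density under $G_0$. It also holds if $G_0$ is the correlated cause-specific Gamma law of Ghosh et al. (2024a), which is based on Yashin et al. (1995). There the two frailties of a cause are multiples of $Y_0+Y_1$ and $Y_0+Y_2$, for independent Gamma variables of rate $1$, and different causes are independent. Since $Y_0/(Y_0+Y_2)$ is independent of $Y_0+Y_2$, the conditional mean of $(\eps^{(1)})^m$ is a positive multiple of $(\eps^{(2)})^m$ plus terms of lower degree. This gives completeness, by symmetry.

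\begin{theorem}\label{general}
Let $L_1,L_2\ge2$. Suppose that the true model satisfies (A1) and (A2) and that $G_0$ is complete. Consider any equivalent model.
\begin{enumerate}
\item[(i)] For every $t$, the conditional survival copula of $(T_a)_{a\in I}$ given $X=t$ is the same in both models.
\item[(ii)] Suppose that, for each $k$, either the series $r_a$, $a\in I_k$, are not all equal, or there is an $a\in I_k$ for which $\E[\eps_a\mid X]$ is constant in both models. Then the two latent laws coincide. Moreover, $\tilde H_a=f_a\circ H_a$ for increasing analytic diffeomorphisms $f_a$ of $[0,\infty)$.
\end{enumerate}
\end{theorem}

In particular, the latent law is identifiable if each individual has two causes with different $r_a$.

For the proof, let $\mathcal R$ be the ring of formal series in monomials $s^\beta t^{\beta'}$, where both exponents range over those of $\A[[x]]$. It is an integral domain. Put $D_s=s\,\partial/\partial s$ and $D_t=t\,\partial/\partial t$, and define integrals by (\ref{int}). The next lemma is a variant of Hermite's reduction in symbolic integration.

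\begin{lemma}\label{hermite}
For $c=1,\dots,L$, let $\Lambda_c$ be $s^{\gamma_c}$ times a unit of $\mathcal R$, and put $u_c=D_s\Lambda_c/\Lambda_c$. Let $Z$ and $N$ be polynomials in $m=(m_1,\dots,m_L)$, with coefficients in $\mathcal R$ and $\A[[x]]$ respectively. Suppose that
$$\int_0^t\Lambda(s,t)^m\,Z(m)\,\frac{ds}{s}=\Lambda(t,t)^m\,N(m)$$
for all vectors $m$ of positive integers. Then $Z=(m\cdot u)Q+D_sQ$ and $N=Q|_{s=t}$ for some $Q\in\mathcal R[m]$.
\end{lemma}

\begin{proof}
The series $u_1$ is a unit. If the highest term of $Z$ in $m_1$ is $Z_jm_1^j$ with $j\ge1$, subtracting $(m\cdot u+D_s)(Z_jm_1^{j-1}/u_1)$ lowers the degree in $m_1$. Hence $Z=(m\cdot u+D_s)Q+Z'$, with $Z'$ free of $m_1$. Since $\Lambda^m(m\cdot u+D_s)Q=D_s(\Lambda^mQ)$, the hypothesis also holds for $Z'$ and $N'=N-Q|_{s=t}$.

Suppose that $Z'$ and $N'$ are not both zero, and let $\beta$ be the least total degree in $(s,t)$ that occurs in either. Write their parts of this degree as $\sum_iz_i(m)s^{\beta_i}t^{\beta-\beta_i}$ and $n(m)t^\beta$, with finitely many distinct $\beta_i$. The coefficients of $t^{m\cdot\gamma+\beta}$ give
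$$\sum_i\frac{z_i(m)}{m\cdot\gamma+\beta_i}=n(m).$$
For fixed $m_2,\dots,m_L$, this is an identity of rational functions of $m_1$. The numerators on the left are constants, the poles are distinct, and the right side is a polynomial. So all the $z_i$ and $n$ vanish, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
In Steps 1 to 3 we treat individual 1, writing $H$, $x$ and $y$ for $H^{(1)}$, $x^{(1)}$ and $x^{(2)}$. Let $\xi=(\xi_a)_{a\in I_1}$ be new variables. The substitution $\xi=H$ is an isomorphism from $\A[[\xi]]$ onto $\A[[x]]$. By Lemma \ref{basic}(i), there is therefore a unique $\Phi$ with
$$\tilde H(t)=\Phi(H(t);t),\qquad \Phi_a=\xi_a\times(\text{a unit of }\A[[\xi]]).$$
The argument after the semicolon is the variable of the coefficients in $\A$. For $\psi\in\A[[\xi]]$, put
$$\Sop_a\psi=\int_0^t(\partial_a\psi)(H(s);t)\,dH_a(s)\in\A[[x]],$$
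and define $\tilde\Sop_a$ likewise from $\tilde H$. These operators are $\A$-linear, vanish on $\A$, and map the ideal $(\xi)^K$ into $(x)^K$ for every $K$. Also $\sum_a\Sop_a\psi=\psi(H(t);t)-\psi(0;t)$.

\smallskip
\emph{Step 1. The second individual supplies all test functions.} We claim that
\begin{equation}\label{intertwine}
\tilde\Sop_a\psi=\Sop_a(\psi\circ\Phi)\qquad\text{for all }\psi\in\A[[\xi]]\text{ and }a\in I_1.
\end{equation}
Expand $M(\xi,H^{(2)},w)=\sum_ny^n\psi_n$, with $\psi_n\in\A[[\xi]]$, and define $\tilde\psi_n$ likewise. By (\ref{cells}), $p_{a0}=-\sum_ny^n\Sop_a\psi_n$. Hence $\tilde\Sop_a\tilde\psi_n=\Sop_a\psi_n$ for all $a$ and $n$. Summing over $a$ shows that $\tilde\psi_n\circ\Phi-\psi_n\in\A$. So (\ref{intertwine}) holds for every $\tilde\psi_n$, and trivially for $1$.

Next, the $\psi_n$ span the free $\A$-module $\A[[\xi]]/(\xi)^K$. A determinant over $\A$ is a unit when its constant term is non-zero. It is thus enough to prove spanning over $\mathbb R$ after replacing each coefficient in $\A$ by its constant term. If this failed, some functional $P(-\partial_\xi)|_{\xi=0}$, with $P$ a non-zero polynomial, would annihilate all the reduced $\psi_n$. The reduction of $H^{(2)}$ is an invertible formal change of variables, and that of $w$ is zero. So the analytic function
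$$\zeta\mapsto\E_{G_0}\big[P(\eps^{(1)})\,e^{-\zeta\cdot\eps^{(2)}}\big]$$
would have zero Taylor series and would vanish. By uniqueness of Laplace transforms, this contradicts completeness.

Composition with $\Phi$ is an automorphism preserving $(\xi)^K$, so $1$ and the $\tilde\psi_n$ also span. Thus (\ref{intertwine}) holds modulo $(x)^K$ for every $K$, which proves the claim.

\smallskip
\emph{Step 2. The map $\Phi$ acts coordinatewise.} Put $\Lambda(s,t)=\Phi(H(s);t)$, so that $\Lambda(t,t)=\tilde H(t)$. Define vectors over $\mathcal R$ by
$$u_c=\frac{D_s\Lambda_c}{\Lambda_c},\qquad v_c=\frac{D_t\Lambda_c}{\Lambda_c},\qquad
u^a_c=\frac{\partial_a\Phi_c}{\Phi_c}(H(s);t)\,DH_a(s).$$
The constant term of $u_c$ is $\gamma_c$, and that of $v_c$ is zero. The constant term of $u_c^a$ is $\gamma_a$ if $c=a$, and zero otherwise. For $\psi=\xi^m$, (\ref{intertwine}) reads
$$\int_0^tm_a\tilde H^m\,\frac{D\tilde H_a}{\tilde H_a}\,\frac{ds}{s}=\int_0^t\Lambda^m\,(m\cdot u^a)\,\frac{ds}{s}.$$
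Apply $D$ to both sides. Leibniz's rule, which is immediate from (\ref{int}), gives
$$\int_0^t\Lambda^m\big\{(m\cdot v)(m\cdot u^a)+m\cdot D_tu^a\big\}\frac{ds}{s}
=\tilde H^m\Big\{m_a\frac{D\tilde H_a}{\tilde H_a}-m\cdot u^a(t,t)\Big\}.$$

Lemma \ref{hermite} applies. Since $\mathcal R$ is an integral domain, the resulting $Q$ has degree at most one in $m$. Its linear part $Q_1$ satisfies
$$(m\cdot v)(m\cdot u^a)=(m\cdot u)\,Q_1(m).$$
As $L_1\ge2$, the constant terms show that $u$ and $u^a$ are not proportional. By unique factorization of polynomials over the fraction field of $\mathcal R$,
\begin{equation}\label{tangent}
v=\kappa u,\qquad Q_1=\kappa\,(m\cdot u^a),
\end{equation}
where $\kappa=v_a/u_a$ belongs to $\mathcal R$ and has no constant term. For $c\ne a$, the coefficient of $m_c$ in $N=Q|_{s=t}$ now gives $\{1+\kappa(t,t)\}\,u_c^a(t,t)=0$. Hence $(\partial_a\Phi_c)(H(t);t)=0$, and so $\partial_a\Phi_c=0$. That is, $\Phi_c\in\A[[\xi_c]]$.

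\smallskip
\emph{Step 3. Under the hypothesis of (ii), $\Phi$ does not depend on $t$.} Put $Y_c=D_t\Phi_c/\partial_c\Phi_c\in\xi_c\A[[\xi_c]]$. The first equation in (\ref{tangent}) becomes
$$Y_c(H_c(s);t)=\kappa(s,t)\,DH_c(s).$$
Suppose that $\kappa\ne0$. Choose a power of $t$ whose coefficient $\kappa_1(s)$ in $\kappa$ is non-zero, and let $\varphi_c\in\xi_c\mathbb R[[\xi_c]]$ be the coefficient of the same power in $Y_c$. Then
$$\varphi_c(H_c)=\kappa_1\,DH_c\qquad\text{for all }c\in I_1.$$
Thus $\kappa_1\in\A[[x_c]]$ for every $c$. There are at least two causes, so $\kappa_1\in\A$. The terms of degree one in $x_c$ give $\varphi_c'(0)=\kappa_1\gamma_cr_c$. It follows that $\varphi_c'(0)\ne0$ and that $r_c=\kappa_1(0)/\kappa_1$ for every $c$. This contradicts the first alternative in (ii).

Under the second alternative, the terms of degree one of $P[J_1=a\mid X=t]$ show that $\partial_a\Phi_a(0;t)$ is the ratio of the two conditional means. It is therefore constant, and $\varphi_a'(0)=0$, which is again a contradiction. Hence $\kappa=0$ and $D_t\Phi=0$.

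\smallskip
\emph{Step 4. Conclusion.} Apply Steps 1 and 2 to both individuals. Equality of $p_{00}$ gives
\begin{equation}\label{MM}
\tilde M\big((\Phi_a(z_a;t))_{a\in I},w\big)=M(z,w)\qquad\text{in }\A[[z]].
\end{equation}
Let $M_a(z_a,\omega)$ be the restriction of $M$ to the $a$th axis, and define $C$ by
$$M(z,\omega)=C\big((1-M_a(z_a,\omega))_{a\in I},\omega\big).$$
Up to reflection of its first $d$ arguments, $C$ is the conditional survival copula. It is analytic near $[0,1)^{d+1}$, by the implicit function theorem. Restricting (\ref{MM}) to the axes gives $\tilde M_a(\Phi_a,w)=M_a(z_a,w)$. Hence $\tilde C-C$ vanishes on substituting $((1-M_a(z_a,w))_a,w)$ for its arguments. This substitution is injective on power series. So $\tilde C=C$, which proves (i).

Under the hypothesis of (ii), each $\Phi_a$ has real coefficients, by Step 3. Then (\ref{MM}) holds as an identity of power series in $(z,\omega)$. Setting $\omega=0$ shows that $\Phi_a$ is the Taylor series of $f_a=\tilde M_a(\cdot,0)^{-1}\circ M_a(\cdot,0)$, an increasing analytic diffeomorphism of $[0,\infty)$. By analytic continuation, $\tilde M((f_a(z_a))_a,\omega)=M(z,\omega)$ everywhere. Lemma \ref{basic}(ii) completes the proof.
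\end{proof}

\subsection{Non-identifiable models}

We now show that neither the conditions on the hazards nor (A2) can simply be omitted.

\begin{proposition}\label{weibull}
Suppose that $H_a=C_a\rho^{\gamma_a}$ for all $a\in I_1$, where $\rho$ is an increasing homeomorphism of $[0,\infty)$ and $C_a,\gamma_a>0$ are arbitrary. Then there are equivalent models in which the failure time of individual 1 is arbitrarily close to $X$ in probability. In particular, the latent law is not identifiable. If the true model is exchangeable, these models can be chosen exchangeable.
\end{proposition}

\begin{proof}
For $\theta>0$, put
$$\sigma(t)=\rho(t)e^{\theta w(t)},\qquad \tilde H_a=C_a\sigma^{\gamma_a},\qquad \tilde\eps_a=\eps_ae^{-\theta\gamma_aw(X)},$$
and define $\tilde T_a$ by $\sigma(\tilde T_a)=\rho(T_a)e^{\theta w(X)}$. Then $\tilde\eps_a\tilde H_a(\tilde T_a)=\eps_aH_a(T_a)$, so (\ref{model}) holds. The transform $\tilde M$ arises from $M$ on replacing $z_a$ by $z_ae^{-\theta\gamma_a\omega}$, so it is analytic.

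Given $X$, the map $T_a\mapsto\tilde T_a$ is increasing, fixes $X$, and is the same for all $a\in I_1$. Hence $(X,J_1,J_2)$ is unchanged. Moreover, $\tilde T_a$ lies between $T_a$ and $X$, and
$$w(\tilde T_a)-w(X)=\theta^{-1}\log\{\rho(T_a)/\rho(\tilde T_a)\}.$$
So $\tilde T_a\to X$ almost surely as $\theta\to\infty$. In the exchangeable case, transform both individuals.
\end{proof}

The proposition covers an individual with a single cause, for any strictly increasing unbounded cumulative hazard. Competing risks are therefore essential to both theorems. We also obtain the following classification.

\begin{corollary}\label{families}
Let each true hazard be Weibull, Gamma, Log-logistic or Weibull-Gompertz, with any scale parameter. Let $w$ be as in (A1), and let each individual have at least two causes.
\begin{enumerate}
\item[(i)] An exchangeable model satisfying (A2), with all pairs of causes regular, is identifiable up to scale if and only if its hazards are not all Weibull.
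\item[(ii)] In a general model satisfying (A2), with $G_0$ complete, the latent law is identifiable if and only if each individual has at least one Gamma or Weibull-Gompertz hazard.
\end{enumerate}
\end{corollary}

\begin{proof}
The shapes are distinct, by (A2). So (\ref{r}) shows that $r_a\ne r_c$ whenever $a\ne c$ and cause $a$ is Gamma or Weibull-Gompertz. Theorem \ref{general} now gives sufficiency in (ii).

For (i), a Gamma or Log-logistic cause has $\partial_2B_a(0,0)\ne0$, while a Weibull-Gompertz cause has $\partial_2B_a=0$ and $r_a\ne r_c$. In each case (\ref{order}) holds, and Theorem \ref{shared} applies.

Necessity follows from Proposition \ref{weibull}. In (ii), one first uses (\ref{subord}) to turn each Log-logistic hazard into a Weibull hazard.
\end{proof}

\begin{proposition}\label{resonance}
Let monitoring be independent, let $H_a(t)=C_at^{\gamma_a}$ for all $a\in I$, and let $\eps$ have a density bounded away from zero on some ball in $(0,\infty)^d$. If the $\gamma_a$ are linearly dependent over the rationals, there is an equivalent model with independent monitoring, the same hazards and a different copula.
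\end{proposition}

\begin{proof}
An integer relation among the shapes gives a non-zero binomial $P(z)$ with $P(H(t))=0$ for all $t$. Let $\hat\phi$ be the Laplace transform of a non-zero smooth function supported in the ball. With $\vartheta_a=\gamma_az_a\partial_a$, put
$$\Psi=P^3\hat\phi\prod_{a\in I}z_a,\qquad \delta=\Big(\sum_{a\in I_1}\vartheta_a\Big)\Big(\sum_{c\in I_2}\vartheta_c\Big)\Psi.$$
The operator multiplies each Taylor coefficient of $\Psi$ by a positive number, so $\delta\ne0$. Also, $\delta$ is the Laplace transform of a smooth function supported in the ball, and it vanishes when $z^{(1)}=0$ or $z^{(2)}=0$.

For small $\theta>0$, $M+\theta\delta$ is therefore the Laplace transform of a frailty law with the same margins for $\eps^{(1)}$ and $\eps^{(2)}$. By (\ref{cells}), $p_{ac}(t)$ changes by $\theta\,(\vartheta_a\vartheta_c\Psi)(H(t))$, which is zero. The remaining cells are fixed by the margins.
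\end{proof}

\section{Maximum Likelihood Estimation}

Suppose that monitoring follows (\ref{monitor}), with $h_0=H_0'$, and let $G$ be the law of $(\eps_0,\eps)$. The parameter is $\boldsymbol\eta=(G,h_0,H)$. One pair has the density
$$f^*(t,j_1,j_2;\boldsymbol\eta)=h_0(t)\int\eps_0e^{-\eps_0H_0(t)}\,\pi^{(1)}_{j_1}(t\mid\eps)\,\pi^{(2)}_{j_2}(t\mid\eps)\,dG,$$
where $\pi_0^{(k)}=\exp\{-\eps^{(k)}\cdot H^{(k)}\}$ and $\pi_a^{(k)}=\int_0^t\eps_a\pi_0^{(k)}dH_a$.

Fix a constant $K$. Let $G$ range over the laws with
$$\sum_{a\in I\cup\{0\}}\int\big(e^{\eps_a/K}+\eps_a^{-1/K}\big)\,dG\le K.$$
Let $(h_0,H)$ range over a set of continuous functions that is compact for locally uniform convergence, with $1/K\le h_0\le K$. In the setting of Theorem \ref{shared}, keep only the exchangeable models. Let $\hat{\boldsymbol\eta}_n$ maximize the likelihood of $n$ independent pairs over this class.

\begin{theorem}
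Suppose that the true parameter belongs to the class. Suppose also that it satisfies either the hypotheses of Theorem \ref{shared}, including (\ref{order}), or those of Theorem \ref{general}, with two different $r_a$ for each individual. Then the fitted joint survival function of $(X,(T_a)_{a\in I})$ and the fitted $F_{j_1j_2}(t_1,t_2)$ converge in probability, at every point, to the true ones.
\end{theorem}

\begin{proof}
We use Wald's theorem (van der Vaart, 1998, Theorem 5.14) in the following form. Let the parameter space be compact and metrizable, let the density be bounded and continuous in the parameter, and let the true expected log-density be finite. Then the distance from $\hat{\boldsymbol\eta}_n$ to the set of parameters giving the true observed law tends to zero in probability.

Our class is compact, by Prokhorov's theorem and Fatou's lemma. The density is at most $K^3$. It is continuous in $\boldsymbol\eta$ for each $t>0$, because the integrands are bounded and converge locally uniformly in $(\eps_0,\eps)$. The bound on $\E\eps_0^{-1/K}$ gives $\E\log(1+X)<\infty$. Comparing $f^*$ with the density $(1+t)^{-2}/\{(L_1+1)(L_2+1)\}$ and using Jensen's inequality shows that $\E\log f^*>-\infty$.

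By Theorem \ref{shared} or \ref{general}, all parameters giving the true observed law have the true latent law. The stated functionals are continuous in $\boldsymbol\eta$, so the result follows.
\end{proof}

\section{Concluding Remarks}

Under the conditions above, pairing and competing risks together identify what otherwise requires covariates or a known copula. This includes the dependence between the failures and the time of examination. The models fitted to the hearing loss data by Ghosh et al. (2024a) have constant hazards or Weibull hazards, and so fall under Proposition \ref{weibull}. If such a model is true, independence of the monitoring time cannot be verified within our class. With a Gamma or Weibull-Gompertz hazard in each individual, and under the conditions of Corollary \ref{families}, it is determined by the observed law.

The results have limitations. They use monitoring times arbitrarily close to zero, together with analytic continuation, and they give no rate of convergence. Estimation may well be badly conditioned. Condition (A2) holds for almost all shapes but fails on a dense set, which includes equal shapes for different causes. Proposition \ref{resonance} shows that it cannot be removed from Theorem \ref{general}, but we do not know how far it can be weakened in Theorem \ref{shared}. Pairs with equal hazards and distinct frailty vectors are covered by neither theorem. Finally, the alternative models in Proposition \ref{weibull} need not have the special form (\ref{monitor}), so the necessity statements in Corollary \ref{families} refer to the full analytic class.

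\section{References}

\noindent Abbring, J. H., and van den Berg, G. J. (2003). The identifiability of the mixed proportional hazards competing risks model. Journal of the Royal Statistical Society Series B, 65(3), 701--710.

\noindent Akhmedov, I. (2026). Refutable exclusion restrictions in competing risks with categorical covariates. arXiv:2609.28866.

\noindent Ghosh, B., Dewanji, A., and Das, S. (2024a). Parametric analysis of bivariate current status data with competing risks using frailty model. arXiv:2405.05773.

\noindent Ghosh, B., Dewanji, A., and Das, S. (2024b). Model identifiability for bivariate failure time data with competing risk: non-parametric cause-specific hazards and Gamma frailty. arXiv:2405.07722.

\noindent Gorfine, M., and Hsu, L. (2011). Frailty-based competing risks model for multivariate survival data. Biometrics, 67(2), 415--426.

\noindent Heckman, J. J., and Honor\'e, B. E. (1989). The identifiability of the competing risks model. Biometrika, 76(2), 325--330.

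\noindent Heckman, J., and Singer, B. (1984). The identifiability of the proportional hazard model. The Review of Economic Studies, 51(2), 231--241.

\noindent Hens, N., Wienke, A., Aerts, M., and Molenberghs, G. (2009). The correlated and shared gamma frailty model for bivariate current status data: an illustration for cross-sectional serological data. Statistics in Medicine, 28(22), 2785--2800.

\noindent Jewell, N. P., van der Laan, M., and Lei, X. (2005). Bivariate current status data with univariate monitoring times. Biometrika, 92(4), 847--862.

\noindent Ma, L., Hu, T., and Sun, J. (2015). Sieve maximum likelihood regression analysis of dependent current status data. Biometrika, 102(3), 731--738.

\noindent Newey, W. K., and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. Econometrica, 71(5), 1565--1578.

\noindent Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

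\noindent Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. Proceedings of the National Academy of Sciences, 72(1), 20--22.

\noindent van der Vaart, A. W. (1998). Asymptotic Statistics. Cambridge University Press.

\noindent Wang, C., Sun, J., Sun, L., Zhou, J., and Wang, D. (2012). Nonparametric estimation of current status data with dependent censoring. Lifetime Data Analysis, 18, 434--445.

\noindent Yashin, A. I., Vaupel, J. W., and Iachine, I. A. (1995). Correlated individual frailty: an advantageous approach to survival analysis of bivariate data. Mathematical Population Studies, 5(2), 145--159.

\noindent Zhang, Z., Sun, J., and Sun, L. (2005). Statistical analysis of current status data with informative observation times. Statistics in Medicine, 24, 1399--1407.

\end{document}
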